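# Globally Accelerated Distributed Algorithm for Suppressing Epidemic Spread in Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper concerns the distributed computation of least-cost curing rates for the mean-field susceptible-infected-susceptible model on a fixed, strongly connected network with linear costs. Mai, Battou and Mills proved that a damped Jacobi iteration solves this problem geometrically. We give a synchronous iteration that uses the same communication, needs no tuning, and is quadratically faster up to logarithmic factors. Let $\sigma$ be the normalized quadratic growth constant of the cost, and $\pi_{\min}$ the smallest share of a node in the optimal cost. In exact arithmetic and from any initial point, our iteration converges geometrically with time constant $\sigma^{-1/2}$, up to factors polylogarithmic in $1/(\sigma\pi_{\min})$. On every network, the Jacobi iteration needs order $1/\sigma$ rounds to halve its error from some initial point. The exponent $1/2$ is optimal for deterministic distributed algorithms. If broadcast messages have bounded size, $\sigma$ cannot be replaced by the spectral gap that governs local convergence.**

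***Index Terms*—distributed optimization, matrix balancing, acceleration, epidemic control.**

## I. Introduction

Whether an infection dies out on a network depends on how curing effort is divided among the nodes. For the mean-field *susceptible-infected-susceptible* (SIS) model [2], the cheapest division that guarantees extinction solves a geometric program [3]. For linear costs, Mai, Battou and Mills [1] reduced this program to an unconstrained convex problem, which is the matrix balancing problem of Osborne [4]. They solved it by a damped Jacobi iteration in which each node sends one number to its neighbors per round. Their main result [1, Thm. 2] bounds the error by $\Gamma\mu^t$ with $\mu=(1-2\gamma_0^d)^{1/d}$. Here $d$ is the undirected diameter, $\gamma_0\le 1/2$ depends on the whole trajectory, and $\Gamma$ is unspecified.

In this paper, we obtain explicit $\Gamma$ and $\mu$, with $\mu$ independent of the initial point. We also change the iteration, so that the resulting number of rounds is roughly the square root of what the Jacobi iteration needs in the worst case.

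*Related works:* An asynchronous version of [1] is given in [5]. The bounds for Osborne's sequential iteration and its variants in [6]–[8] are polynomial in the inverse accuracy. Newton and interior-point methods [9] have logarithmic dependence on the accuracy, but they solve network-wide linear systems.

More is known for the related problem of matrix scaling. He [10] proves a global bound for Sinkhorn's algorithm that is linear in the inverse spectral gap of the scaled matrix. Square-root dependence on this gap is known near the solution. It is obtained by over-relaxation [11], [12], and by momentum in [13] and in work of Gao, Qu, Ye and Udell described there. The global geometric rates in [12], [13] are not accelerated.

Acceleration under quadratic growth [14] and energy estimates for the heavy-ball method [15] are available for objectives with Lipschitz gradient, which ours lacks. We know of no earlier accelerated geometric rate for matrix balancing that is uniform over initial points.

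*Our contributions:* Theorem 1 gives such a rate for an algorithm that uses no global information. Theorem 2 determines, up to logarithms, the global rate of the Jacobi iteration on every network, so the speedup holds network by network. Theorem 3 gives lower bounds for general deterministic algorithms.

We use several known ideas:

- successive over-relaxation [16];
- separation of variables by the arithmetic-geometric mean inequality [17];
- the multiplier method for damped waves [18];
- the level-set arguments of Gromov and Milman [19] and Maz'ya [20];
- a logarithmic grid of parameters [21].

The main new tool is a nonlinear multiplier (Lemma 2) that remains effective arbitrarily far from the optimum.

Section II states the problem. Sections III and IV contain the results, and Section V an example.

*Notation and terminology:* Vectors are bold, and scalar functions act on them entrywise. We write $s_+=\max\{s,0\}$ and $\operatorname{osc}\mathbf x=\max_ix_i-\min_ix_i$, and $\operatorname{dist}$ is distance in $\|\cdot\|_\infty$. The letter $C$ denotes a positive absolute constant that may change between occurrences.

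## II. Problem Formulation and Assumptions

### A. Epidemic Model and Cost Minimization

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with $N\ge2$ nodes and infection rates $\beta_{ij}>0$ for $(ij)\in\mathcal E$. Node $i$ has curing rate $\delta_i\ge0$ and unit cost $w_i>0$.

*Assumption 1:* The graph $\mathcal G$ is strongly connected, has no self-loops, and does not change over time.

*Assumption 2:* The nodes work in synchronous rounds, and the two ends of each edge can exchange messages.

Controllers that manage several nodes, as in [1], can simulate this model. All upper bounds below are in exact arithmetic.

Given $\lambda_0\le0$, the problem is to minimize $\mathbf w^{\mathsf T}\boldsymbol\delta$ subject to all eigenvalues of $[\beta_{ij}]-\operatorname{diag}(\boldsymbol\delta)$ having real part at most $\lambda_0$. Put $b_{ij}=w_i\beta_{ij}$ and

$$F(\mathbf y)=\sum_{(ij)\in\mathcal E}b_{ij}e^{y_j-y_i},\quad r_i(\mathbf y)=\sum_jb_{ij}e^{y_j-y_i},\quad c_i(\mathbf y)=\sum_kb_{ki}e^{y_i-y_k}.$$

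By [1, Sec. III-A], $F$ attains its minimum $F^*$, and any minimizer $\mathbf y^*$ gives the optimal rates $\delta_i^*=r_i(\mathbf y^*)/w_i-\lambda_0$. Since $F$ is convex and $\partial_iF=c_i-r_i$, the set $Y^*$ of minimizers is described by $r_i=c_i$ for all $i$. The Jacobi iteration of [1] is

$$y_i(t+1)=y_i(t)+\alpha_i\ell_i(\mathbf y(t)),\qquad \ell_i:=\tfrac12\log(r_i/c_i),\quad \alpha_i\in(0,1). \tag{1}$$

### B. Network Parameters

Fix $\mathbf y^*\in Y^*$ and define

$$p_{ij}=b_{ij}e^{y_j^*-y_i^*}/F^*,\qquad \pi_i=\sum_jp_{ij}=\sum_kp_{ki},\qquad L=\log(1/\pi_{\min}).$$

Thus $\pi_i$ is the share of node $i$ in the least cost of preventing an epidemic. With $\varphi(s)=e^s-1-s$, the relative excess cost is

$$\Psi(\mathbf x):=F(\mathbf y^*+\mathbf x)/F^*-1=\sum_{(ij)\in\mathcal E}p_{ij}\varphi(x_j-x_i).$$

In particular, $Y^*=\mathbf y^*+\mathbb R\mathbf 1$. Let $\operatorname{Var}$ denote variance under $\pi$. The *growth constant* and the *spectral gap* are

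$$\sigma=\inf_{\mathbf x}\frac{\Psi(\mathbf x)}{\operatorname{Var}\mathbf x},\qquad \lambda=\inf_{\mathbf x}\frac{\frac12\sum p_{ij}(x_j-x_i)^2}{\operatorname{Var}\mathbf x},$$

where $\mathbf x$ ranges over nonconstant vectors. The *conductance* $\Phi$ is the minimum of $\sum_{i\in U,j\notin U}p_{ij}/\pi(U)$ over sets with $0<\pi(U)\le1/2$.

*Proposition 1:* Under Assumption 1,

$$\lambda^2/32\le\Phi^2/8\le\sigma\le\lambda\le2 .$$

Suppose that every edge lies on a directed cycle of length at most $n_c$. Put $\kappa=\sum b_{ij}/\min_{\mathcal E}b_{ij}$ and $R=n_c\log(e\kappa)$. Then $\sigma\ge\lambda/(2+R)$, $L\le R$ and $F(\mathbf 0)\le\kappa F^*$.

*Proof:* See Appendix A. ∎

## III. Main Results on Convergence

### A. Algorithm and Convergence

The obstacle to acceleration is that the curvature $r_i+c_i$ at a node varies widely. It can exceed its optimal value by a factor of order $1/\pi_{\min}$ while $F\le2F^*$. We therefore use an iteration whose stability needs no curvature bound.

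*Algorithm description:* Node $i$ stores two numbers $y_i$ and $u_i$, and transmits only $u_i$. A round with parameter $\theta\in[0,1)$ is

$$\begin{aligned}
z_i&=u_i(t)+\tfrac12\ell_i(\mathbf u(t)),\\
y_i(t+1)&=z_i+\theta\big(z_i-y_i(t)\big),\\
u_i(t+1)&=y_i(t+1)+\theta\big(y_i(t+1)-u_i(t)\big).
\end{aligned}\tag{2}$$

With $\mathbf u(0)=\mathbf y(0)$ and $\theta=0$, this is (1) with $\alpha_i=1/2$. We vary $\theta$ according to a schedule that is the same for all networks.

> **Algorithm 1: Accelerated Distributed Cost Minimization**
>
> **init:** each node picks $y_i(0)$ and sets $u_i(0)=y_i(0)$
>
> **for** stage $s=1,2,\dots$ **do**
>
> &emsp;**for** $k=1,\dots,s$ **do**
>
> &emsp;&emsp;perform $\lfloor2^s/k^2\rfloor$ rounds of (2) with $\theta=1-2^{-k}$

Let $t$ count rounds, write $\Psi_t=F(\mathbf y(t))/F^*-1$, and put

$$T_\sigma=\frac{L}{\sqrt\sigma}\log^2\Big(2+\frac L{\sqrt\sigma}\Big),\qquad T_\lambda=\frac1{\sqrt\lambda}\log^2\Big(2+\frac1\lambda\Big).$$

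***Theorem 1:*** Let Assumptions 1–2 hold, and run Algorithm 1 from any $\mathbf y(0)\in\mathbb R^N$. Then $\mathbf y(t)$ converges to a point $\mathbf y^\infty\in Y^*$, and the following hold.

(i) For all $t\ge0$,

$$\Psi_t\le2\Psi_0\,\mu^{2t},\qquad \|\mathbf y(t)-\mathbf y^\infty\|_\infty\le\Gamma\mu^t,$$

where $\mu=e^{-1/(CT_\sigma)}$ and $\Gamma=CT_\sigma\sqrt{\Psi_0/\pi_{\min}}$.

(ii) For all $t\ge CT_\sigma\log\frac{2+\Psi_0}{\sigma\pi_{\min}}$,

$$\|\mathbf y(t)-\mathbf y^\infty\|_\infty\le e^{-t/(CT_\lambda)}.$$

(iii) If the constant parameter $\theta=1-\sqrt\sigma/(3L)$ replaces the schedule, then (i) holds with $L/\sqrt\sigma$ in place of $T_\sigma$.

*Proof:* See Appendix B. ∎

Substituting Proposition 1 into (ii) gives a bound in terms of the spectral gap and the input data.

*Corollary 1:* Let $R$ be as in Proposition 1, let $\mathbf y(0)=\mathbf 0$ and let $\varepsilon\in(0,1)$. Algorithm 1 reaches $\|\mathbf y(t)-\mathbf y^\infty\|_\infty\le\varepsilon$ within

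$$C\lambda^{-1/2}\log^2(R/\lambda)\,\big[R^{5/2}\log(R/\lambda)+\log(1/\varepsilon)\big]$$

rounds. If all contacts are mutual, with possibly unequal rates in the two directions, one may take $R=2\log(e\kappa)$.

*Remark 1:* (Curing rates) By the Perron–Frobenius theorem, the rates $\delta_i(t)=r_i(\mathbf y(t))/w_i-\lambda_0$ are feasible at every $t$. One extra exchange computes them, and $|\log(\delta_i(t)/\delta_i^*)|\le2\|\mathbf y(t)-\mathbf y^\infty\|_\infty$. The allocations for the two budget-constrained problems of [1] are built from the same minimizer, followed by the averaging steps given there.

### B. Comparison with the Jacobi Iteration

The next result shows that no sharper analysis of (1) could give the rate in Theorem 1.

***Theorem 2:*** Consider (1) on any network satisfying Assumption 1, with any $\alpha_i\in(0,1)$.

(i) There is a point $\mathbf y(0)\notin Y^*$ with $F(\mathbf y(0))\le eF^*$ such that

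$$\operatorname{dist}(\mathbf y(t),Y^*)\ge(1-C\sigma t)\operatorname{dist}(\mathbf y(0),Y^*)\quad\text{for all }t\ge0.$$

(ii) From every initial point, $\Psi_{t+1}\le\big(1-\frac{\alpha\sigma}{CL^2}\big)\Psi_t$, where $\alpha=\min_i\alpha_i(1-\alpha_i)$.

*Proof:* See Appendix C. ∎

Consider the worst-case time to halve the distance to $Y^*$, over initial points with $F\le eF^*$. By Theorem 2, it is at least $1/(C\sigma)$ for (1). Such points satisfy $\Psi_0\le C\operatorname{dist}(\mathbf y(0),Y^*)^2$. Hence, by Theorem 1(i), it is at most $CT_\sigma\log\frac2{\sigma\pi_{\min}}$ for Algorithm 1.

## IV. Main Result on Lower Bounds

We now consider arbitrary deterministic algorithms, with $\mathbf w=\mathbf 1$ and $\lambda_0=0$. Each node initially knows the graph and the infection rates on its own edges. In each round, it broadcasts one message to all its neighbors. An algorithm *succeeds* if every node outputs its $\delta_i^*$ within a factor $3/2$.

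***Theorem 3:*** Let $n\ge2$ and $B\ge1$ be integers.

(i) There are two networks with $\sigma\ge1/(Cn^2)$, $L=\log(4n)$ and $F(\mathbf 0)\le CF^*$ such that success on both takes at least $n$ rounds, whatever the message size.

(ii) There is a family of networks with $d=2$, $\lambda\ge1/(40n)$, $L\le C\log(Bn)$ and $F(\mathbf 0)\le CF^*$ such that success on all of them with $B$-bit messages takes at least $n-1$ rounds.

Part (i) is the usual locality argument (cf. [22]), and shows that the exponent of $\sigma$ in Theorem 1 is optimal. Part (ii) uses parallel paths and a bottleneck, in the spirit of [23]. There $\lambda^{-1/2}=O(\sqrt n)$, so it rules out a global bound of order $\lambda^{-1/2}$, up to logarithms, for messages of polynomially many bits. It does not apply to messages of unlimited precision.

*Proof:* (i) Take the directed cycle on $4n$ nodes. Balance forces $p_{ij}=1/(4n)$, so $\Phi=1/(2n)$, and each $\delta_i^*$ is the geometric mean of the infection rates. In the first network all rates are $1$. In the second, the $2n$ edges farthest from node $1$ have rate $16$. Then $\delta_1^*$ is $1$ and $4$, respectively, but node $1$ cannot distinguish the networks in $n-1$ rounds.

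(ii) Let $m=2n$, and put $f_i=2m-i$ and $f_i'=8m+i$ for $0\le i<m$. Let $x_0=0$ and $x_{i+1}-x_i=\log(f_i'/f_i)$ for $i<n$, and continue linearly from $x_n$ to $x_m=0$. All increments have modulus in $[1,2]$, and $x_i\ge1$ for $0<i<m$. For these $i$, put $\iota_i=1/(e^{x_i}-1)\in(0,1)$.

A *chain* has nodes $1,\dots,m-1$ and is attached to a hub, labeled both $0$ and $m$. For $0<i<m$, it has an edge $(i,0)$ of rate $1+\iota_i$ and an edge $(0,i)$ of rate $\iota_i$. For $0\le i<m$, it has an edge $(i,i+1)$, whose rate is $f_i$ in a chain of type 1 and $f_i'e^{x_i-x_{i+1}}$ in a chain of type 2. Parallel edges are merged by adding rates. Our networks consist of $Bn$ chains, of arbitrary types, sharing one hub.

Set $y=0$ at the hub and on chains of type 1, and $y_i=x_i$ on chains of type 2. Since $\iota_ie^{x_i}=1+\iota_i$, node $i$ has

$$r_i=c_i=f_i+1+\iota_i\ \text{ in type 1},\qquad r_i=c_i=f_i'+\iota_i\ \text{ in type 2}.$$

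The hub is balanced too, because the imbalances sum to zero. So this point is optimal. The first node of a chain has $\delta^*\le2m+1$ in type 1 and $\delta^*\ge8m+1$ in type 2. These differ by a factor of at least $3$.

Every node other than the hub has $m\le r_i\le10m$ and $F^*(p_{i0}+p_{0i})\ge1$. Hence, for any $\mathbf z$,

$$\tfrac12\sum p_{ij}(z_j-z_i)^2\ge\frac1{20m}\sum\pi_i(z_i-z_0)^2\ge\frac{\operatorname{Var}\mathbf z}{40n}.$$

The hub also has $r_0\ge m$, and $Bnm^2\le F^*\le F(\mathbf 0)\le CBnm^2$. This gives the stated parameters.

Suppose that an algorithm stops after $t\le n-2$ rounds. There are $2^{Bn}$ networks and at most $2^{Bt}$ sequences of hub messages, so two networks produce the same sequence. Choose a chain whose type differs between them. Its nodes $1,\dots,n-1$ have the same initial data in both. By induction, its nodes $1,\dots,n-1-j$ have the same state after $j$ rounds. Thus its first node gives the same output in both networks, and is wrong in one. ∎

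## V. Analytical Example

Consider a directed cycle with $N\ge3$ nodes and arbitrary rates and costs. Here $L=\log N$, $\Phi\ge2/N$ and $\lambda=1-\cos(2\pi/N)$, so $\sigma$ has order $N^{-2}$. In [1, Thm. 2] one has $\gamma_0\le1/3$ and $d=\lfloor N/2\rfloor$, so the certified time constant is exponential in $N$.

Theorem 2 places the true time constant of (1) at $N^2$, up to logarithms. Algorithm 1 has time constant $O(N\log^3N)$, and its tuned version has $O(N\log N)$. By the proof of Theorem 3(i), order $N$ rounds are unavoidable. These comparisons are asymptotic, and we have not optimized the absolute constants.

## Appendix

### A. Preliminaries and Proof of Proposition 1

We use the elementary inequalities

$$\varphi(s)\ge\tfrac12s_+^2,\qquad\varphi(s)\ge\frac{s^2}{2+|s|},\qquad e^s\le2+2\varphi(s),\qquad e^s+\varphi(s)\ge\tfrac12. \tag{3}$$

A *circulation* $q$ assigns positive weights of total $1$ to the arcs of a directed graph, so that the incoming and outgoing weights at each vertex $v$ have a common value $\nu_v$. For an arc $a=(v,v')$, let $\Delta_a\boldsymbol\xi=\xi_{v'}-\xi_v$. Since $\sum_aq_a\Delta_a\boldsymbol\xi=0$,

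$$\Psi_q(\boldsymbol\xi):=\sum_aq_a\big(e^{\Delta_a\boldsymbol\xi}-1\big)=\sum_aq_a\varphi(\Delta_a\boldsymbol\xi).$$

Note that $\Psi=\Psi_p$. We need three facts.

**(P1)** If $\psi_1,\psi_2,\dots$ are nondecreasing and their sum is $1$-Lipschitz, then $\sum_k\Psi_q(\psi_k(\boldsymbol\xi))\le\Psi_q(\boldsymbol\xi)$. Indeed, on each half-line $\varphi$ is superadditive and increases with $|s|$.

**(P2)** For $s\ge1$, Jensen's inequality gives $\Psi_q(\boldsymbol\xi/s)\le(1+\Psi_q(\boldsymbol\xi))^{1/s}-1\le\Psi_q(\boldsymbol\xi)/s$.

**(P3)** If $\operatorname{Var}\mathbf x\le K_0\Psi(\mathbf x)$ whenever $\Psi(\mathbf x)\le e-1$, then $\sigma\ge1/(2K_0)$. Indeed, if $\Psi(\mathbf x)=e^s-1$ with $s>1$, then $\Psi(\mathbf x/s)\le e-1$ by (P2). Hence $\operatorname{Var}\mathbf x\le2K_0s^2\le2K_0\Psi(\mathbf x)$.

*Proof of Proposition 1:* Letting $\mathbf x\to\mathbf 0$ along a ray gives $\sigma\le\lambda$. Indicator vectors give $\lambda\le2\Phi\le2$.

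The bound $\sigma\ge\Phi^2/8$ is a one-sided Cheeger argument (cf. [24]). Let $\mathbf x$ have median $0$, and put $\mathbf z=\mathbf x_+$. Integrating the definition of $\Phi$ over the sets $\{z_i^2>s\}$, and using balance and (3), gives

$$\Phi\sum\pi_iz_i^2\le\sum p_{ij}(z_j^2-z_i^2)_+\le2\sum p_{ij}z_j(z_j-z_i)_+\le2\Big(2\Psi(\mathbf z)\sum\pi_iz_i^2\Big)^{1/2}.$$

So $\Psi(\mathbf z)\ge\frac{\Phi^2}8\sum\pi_iz_i^2$. The same holds for $\mathbf z=\min\{\mathbf x,0\}$, using the edges that leave the level sets. Add the two bounds and apply (P1).

Now let $\Psi(\mathbf x)\le e-1$ and $Z=eF(\mathbf 0)$. Every term of $F$ is at most $Z$, both at $\mathbf y^*$ and at $\mathbf y^*+\mathbf x$. The product of the terms along a directed cycle equals the product of the $b_{ij}$. Hence every term is at least $Z(e\kappa)^{-n_c}=Ze^{-R}$, and $F^*\ge\min b_{ij}$. It follows that $L\le R$, $F(\mathbf 0)\le\kappa F^*$, and $|x_j-x_i|\le R$ on every edge. By (3), $\Psi(\mathbf x)\ge2\lambda\operatorname{Var}\mathbf x/(2+R)$, and (P3) finishes the proof. ∎

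The next lemma is used in both remaining proofs. Given $g,H>0$, put

$$S=1+\log(1+g),\qquad\hat g=\min\{g,1\},\qquad a_0=0,\qquad a_{k+1}=a_k+H(S+k),$$

$$\psi_k(s)=\operatorname{sgn}(s)\min\Big\{\frac{(|s|-a_k)_+}{S+k},\,H\Big\}.$$

*Lemma 1:* Let $\Psi_q(\boldsymbol\xi)\le g$ and $\Pi_k=\nu\{v:|\xi_v|\ge a_k\}$. Suppose that

$$\Pi_1\le10^{-4}\Psi_q(\boldsymbol\xi/S),\qquad\Pi_{k+1}\le10^{-4}\Psi_q(\psi_k(\boldsymbol\xi))\quad(k\ge1).$$

Then $\Pi_k\le\hat ge^{-3k}/100$ for all $k\ge1$.

*Proof:* By (P2), $\Psi_q(\boldsymbol\xi/S)\le\min\{g,e-1\}\le2\hat g$. This settles $k=1$.

Assume the bound for some $k\ge1$, and put $s=S+k$. The arcs along which $\psi_k(\boldsymbol\xi)$ increases have total weight at most $2\Pi_k$. Such an arc, with $\Delta=\Delta_a\boldsymbol\xi$, contributes at most $q_ae^{\Delta/s}$ to the first expression for $\Psi_q(\psi_k(\boldsymbol\xi))$. The other arcs contribute at most $0$.

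If $\Delta\le3s$, then $e^{\Delta/s}\le e^3$. Otherwise $e^{\Delta/s}\le e^{3+\Delta-3s}\le2e^{3-3s}\varphi(\Delta)$. Therefore

$$\Psi_q(\psi_k(\boldsymbol\xi))\le41\Pi_k+2g(1+g)^{-3}e^{-3k}\le2.41\,\hat ge^{-3k}.$$

Since $2.41\cdot10^{-4}<e^{-3}/100$, the bound holds for $k+1$. ∎

### B. Proof of Theorem 1

We first identify an energy that (2) never increases. We then construct a multiplier and use it to show that the energy must fall quickly.

**1) The energy.** Define

$$\begin{aligned}
E(\mathbf y,\mathbf u)&=\tfrac12\sum_{(ij)\in\mathcal E}b_{ij}\big(e^{u_i+u_j-2y_i}+e^{2y_j-u_i-u_j}\big)\\
&=\sum_i\sqrt{r_i(\mathbf u)c_i(\mathbf u)}\,\cosh\big(2y_i-2u_i-\ell_i(\mathbf u)\big)\\
&=\sum_{(ij)\in\mathcal E}b_{ij}e^{y_j-y_i}\cosh(u_i+u_j-y_i-y_j).
\end{aligned}\tag{4}$$

Thus $E(\mathbf y,\mathbf u)\ge F(\mathbf y)=E(\mathbf y,\mathbf y)$. The update of $\mathbf y$ in (2) multiplies each argument of $\cosh$ in the second line by $-\theta$. The update of $\mathbf u$ does the same in the third line. We call these updates *half-steps*.

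Replace each edge $(ij)$ by a new vertex $ij$ and two arcs $i\to ij\to j$, each of weight $p_{ij}/2$. This gives a circulation $q$ on a bipartite graph with sides $\mathcal V$ and $\mathcal E$, where $\nu_i=\pi_i/2$ and $\nu_{ij}=p_{ij}/2$. Set

$$\xi_i=2(y_i-y_i^*),\qquad\xi_{ij}=u_i+u_j-y_i^*-y_j^*.$$

Then $E/F^*-1=\Psi_q(\boldsymbol\xi)$, which we call the *gap*.

For any $\boldsymbol\xi\in\mathbb R^{\mathcal V\cup\mathcal E}$, let $\partial_v=\partial\Psi_q/\partial\xi_v$, and let $M_v$ be the sum of $q_ae^{\Delta_a\boldsymbol\xi}$ over the arcs at $v$. As a function of $\xi_v$, we have $M_v=\omega_v\cosh h_v$ and $\partial_v=\omega_v\sinh h_v$. Here $\omega_v>0$ and $\xi_v-h_v$ depend only on the opposite side. For either side $U$,

$$\sum_{v\in U}M_v=1+\Psi_q(\boldsymbol\xi),\qquad\sum_{v\in U}\frac{\partial_v^2}{M_v}\le2\sum_{v\in U}\omega_v(\cosh h_v-1)\le2\Psi_q(\boldsymbol\xi). \tag{5}$$

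The first inequality holds term by term. The second holds because setting $h_v=0$ on $U$ leaves a nonnegative gap.

Put $\gamma=1-\theta$, and let primes denote values after a half-step on $U$. Since $h_v'=-\theta h_v$, the gap falls by

$$D=\sum_{v\in U}D_v,\qquad D_v=\omega_v(\cosh h_v-\cosh\theta h_v)\ge0.$$

For $v\in U$ we have

$$|\partial_v+\partial_v'|\le D_v+\sqrt{2\gamma M_vD_v},\qquad|\partial_v'h_v|\le\frac{D_v}\gamma,\qquad|\partial_v'|^2\le\frac{M_vD_v}\gamma. \tag{6}$$

To check (6), take $h=h_v\ge0$ by symmetry. The first bound follows from

$$\sinh h-\sinh\theta h=D_v/\omega_v+e^{-\theta h}-e^{-h}\le D_v/\omega_v+\gamma h$$

and $D_v/\omega_v\ge\gamma h^2/2$. The second is the convexity inequality $\cosh h-\cosh\theta h\ge\gamma h\sinh\theta h$. The third follows from the second and $\sinh\theta h\le h\cosh h$.

Let $m=m(\boldsymbol\xi)=\sum\pi_i\xi_i$ and $\hat m=\sum p_{ij}\xi_{ij}$. Jensen's inequality gives $\cosh(m-\hat m)\le1+\Psi_q(\boldsymbol\xi)$. A half-step leaves either $m$ or $\hat m$ unchanged. So, if the gap is at most $g$,

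$$|m'-m|\le2\operatorname{arccosh}(1+g)\le2\min\{\sqrt{2g},S\}. \tag{7}$$

Finally, let $\mathbf x=(\xi_i/2)_{i\in\mathcal V}$. The arithmetic-geometric mean inequality gives $\Psi(\mathbf x)\le\Psi_q(\boldsymbol\xi)$. Depending on the sign of $\xi_{ij}-m$, its modulus is at most $|\xi_i-m|+(\xi_{ij}-\xi_i)_+$ or at most $|\xi_j-m|+(\xi_j-\xi_{ij})_+$. By (3),

$$(\xi_{ij}-m)^2\le2(\xi_i-m)^2+2(\xi_j-m)^2+4\varphi(\xi_{ij}-\xi_i)+4\varphi(\xi_j-\xi_{ij}).$$

Summing and using $\sigma\le2$, we obtain for every $\boldsymbol\xi$

$$\sum_v\nu_v(\xi_v-m)^2\le10\operatorname{Var}\mathbf x+4\Psi_q(\boldsymbol\xi)\le18\Psi_q(\boldsymbol\xi)/\sigma. \tag{8}$$

**2) The multiplier.**

*Lemma 2:* For each $g>0$ there is a $(1/S)$-Lipschitz function $\psi$ with the following property. Whenever $g/2\le\Psi_q(\boldsymbol\xi)\le g$, the vector $\boldsymbol\eta=\psi(\boldsymbol\xi-m(\boldsymbol\xi)\mathbf 1)$ satisfies

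$$\sum_v\partial_v\eta_v\ge g/10,\qquad\|\boldsymbol\eta\|_\infty\le\tau,\qquad\sum_vM_v\eta_v^2\le\tau^2g, \tag{9}$$

with $\tau=CL/\sqrt\sigma$. If $g\le\sigma\pi_{\min}$, one may take $\tau=C/\sqrt\lambda$.

*Proof:* We apply Lemma 1 to $\boldsymbol\xi-m\mathbf 1$ with $H=600/\sqrt\sigma$. Chebyshev's inequality and (8), applied to $\boldsymbol\xi/S$, give $\Pi_1\le10^{-4}\Psi_q(\boldsymbol\xi/S)\le1/2$. For $k\ge1$, the vector $\psi_k(\boldsymbol\xi-m\mathbf 1)$ therefore vanishes on a set of mass at least $1/2$. It has modulus $H$ on a set of mass $\Pi_{k+1}$, so its $\nu$-variance is at least $H^2\Pi_{k+1}/2$. Now (8) gives the remaining hypothesis of Lemma 1, since $36/(\sigma H^2)=10^{-4}$.

Thus $\Pi_k\le\hat ge^{-3k}/100$. For $K=\lceil L\rceil$ we get $\Pi_K<\pi_{\min}/2$, and hence

$$|\xi_i-m|<a_K\quad\text{for all }i\in\mathcal V. \tag{10}$$

Take $\psi=\sum_{k=0}^K\psi_k$. This function is odd, nondecreasing, $(1/S)$-Lipschitz and bounded by $A=H(K+1)$. By (3) and (8),

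$$\sum_vM_v\eta_v^2\le4\sum_v\nu_v\eta_v^2+4A^2g\le40\operatorname{Var}\mathbf x+(16+4A^2)g. \tag{11}$$

As $\operatorname{Var}\mathbf x\le g/\sigma$, the last two bounds in (9) follow.

For the first bound, write $\Delta_a=\Delta_a\boldsymbol\xi$, so that $\sum_v\partial_v\eta_v=\sum_aq_ae^{\Delta_a}\Delta_a\boldsymbol\eta$. Call an arc *good* if $\Delta_a\boldsymbol\eta\ge\min\{\Delta_a,S\}/S$. Arcs with $\Delta_a\le0$ are good by the Lipschitz bound. For an arc with $\Delta_a>0$, let $k$ be the largest index such that some endpoint has $|\xi_v-m|\ge a_k$.

- If $k=0$, then $\Delta_a\boldsymbol\eta=\Delta_a/S$, and the arc is good.
- If $k>K$, then (10) gives $\Delta_a\boldsymbol\eta\ge H\ge1$, since one endpoint lies in $\mathcal V$. The arc is good.
- If $1\le k\le K$, then $\Delta_a\boldsymbol\eta\ge\Delta_a/(S+k)$. The arc is good unless $\Delta_a<S+k$, and in that case it falls short by at most $1$.

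The total shortfall, weighted by $q_ae^{\Delta_a}$, is therefore at most

$$\sum_{k\ge1}2\Pi_ke^{S+k}\le\frac{2e\,\hat g(1+g)}{100(e^2-1)}\le\frac g{40}.$$

Let $W=1+\Psi_q(\boldsymbol\xi)$. For every real $s$,

$$e^s\min\{s,S\}\ge e^s(1+\log W)-W.$$

For $s\le S$ this is $z\log z\ge z-1$ with $z=e^s/W$. For $s>S$ it follows from $S\ge1+\log W$. Summing over arcs gives

$$\frac1S\sum_aq_ae^{\Delta_a}\min\{\Delta_a,S\}\ge\frac{W\log W}S\ge\frac{(1+g)\log(1+g)}{4S}\ge\frac g8.$$

Here we used $W\ge1+g/2$ and $g/(1+g)\le\min\{1,\log(1+g)\}\le2\log(1+g)/S$. Since $1/8-1/40=1/10$, this proves (9).

Now let $g\le\sigma\pi_{\min}$, so that $g\le1$ and $S\le2$. Then $\operatorname{Var}\mathbf x\le\pi_{\min}$, which gives $|\xi_i-m|\le2$ on $\mathcal V$ and $\operatorname{osc}\mathbf x\le2$. By (3), $\operatorname{Var}\mathbf x\le2g/\lambda$. Take instead $\psi(s)=\operatorname{sgn}(s)\min\{|s|,4\}/S$. An arc with $\Delta_a>0$ has either $\Delta_a\boldsymbol\eta=\Delta_a/S$ or $\Delta_a\boldsymbol\eta\ge2/S\ge1$. So all arcs are good, and (11) with $A=4$ gives $\tau=C/\sqrt\lambda$. ∎

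**3) Halving the gap.**

*Lemma 3:* Let the current gap be $g>0$, and let Lemma 2 hold for $g$ with constant $\tau$. Put $Q=1/\gamma+\gamma\tau^2$. After $\lceil400Q\rceil$ rounds with $\theta=1-\gamma$, the gap is at most $g/2$.

*Proof:* Suppose that $n\ge1$ half-steps produce states $\boldsymbol\xi^0,\dots,\boldsymbol\xi^n$ whose gaps all exceed $g/2$. Lemma 2 applies to all of them with the same $\psi$.

Consider a half-step on side $U$. By (7), $|\eta_v'-\eta_v|\le2|h_v|+2\min\{\sqrt{2g},1\}$ for $v\in U$. Using (5), (6), (9) and the Cauchy–Schwarz inequality,

$$\begin{aligned}
\sum_{v\in U}(\partial_v\eta_v+\partial_v'\eta_v')&=\sum_{v\in U}(\partial_v+\partial_v')\eta_v+\sum_{v\in U}\partial_v'(\eta_v'-\eta_v)\\
&\le\tau D+\tau\sqrt{2\gamma gD}+\frac{2D}\gamma+2\min\{\sqrt{2g},1\}\sqrt{\frac{(1+g)D}\gamma}\\
&\le\Big(\tau+\frac2\gamma\Big)D+\Big(\tau\sqrt{2\gamma}+\sqrt{12/\gamma}\Big)\sqrt{gD}.
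\end{aligned}$$

The last step uses $(1+g)\min\{2g,1\}\le3g$.

Add these inequalities over the $n$ half-steps. The sides alternate, so the left-hand sides contain each term $\partial_v\eta_v$ of each state exactly once, except for one side of $\boldsymbol\xi^0$ and one side of $\boldsymbol\xi^n$. By (5) and (9), each missing side contributes at most $\sqrt2\,\tau g$. The decreases satisfy $\sum D\le g/2$, and so $\sum\sqrt{gD}\le g\sqrt{n/2}$.

Apply the first bound in (9) to every state and divide by $g$. Since $2\tau\le Q$, we get

$$\frac n{10}\le\Big(\frac12+2\sqrt2\Big)\tau+\frac1\gamma+\big(\tau\sqrt\gamma+\sqrt{6/\gamma}\big)\sqrt n\le3Q+\sqrt{7Qn}.$$

This forces $n<800Q$. ∎

**4) Conclusion.** Let $g(t)$ be the gap after $t$ rounds. It is nonincreasing, $g(0)=\Psi_0$ and $\Psi_t\le g(t)$.

We may assume $\tau\ge2$ in Lemma 2. For $k=\lceil\log_2\tau\rceil$ and $\gamma=2^{-k}$, we have $Q\le3\tau$. If $\tau$ is valid for all gaps met in stage $s$, then Lemma 3 shows that this stage halves the gap at least

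$$\frac{2^s}{1201\,k^2\tau}-1$$

times. The claim is trivial when $s<k$, because this number is then negative.

Stages $1,\dots,s$ take fewer than $2^{s+2}$ rounds. For $t\ge16$, stage $s=\lfloor\log_2t\rfloor-2$ is therefore complete by time $t$. It satisfies $2^s>t/8$ and starts after at least $2^{s-1}>t/16$ rounds. Taking $\tau=CL/\sqrt\sigma$ gives

$$g(t)\le2\Psi_0\,e^{-t/(CT_\sigma)}, \tag{12}$$

which also holds for $t<16$ if $C$ is large. If $t$ is beyond the threshold in (ii), then (12) shows that the gap is at most $\sigma\pi_{\min}$ when stage $s$ starts. Taking $\tau=C/\sqrt\lambda$ then gives

$$g(t)\le2\sigma\pi_{\min}\,e^{-t/(CT_\lambda)}. \tag{13}$$

Let $\mathbf x(t)=\mathbf y(t)-\mathbf y^*$, and let $\bar x(t)=m/2$ be its mean under $\pi$. The definition of $\sigma$ gives $|x_i(t)-\bar x(t)|^2\le g(t)/(\sigma\pi_{\min})$. By (7), $|\bar x(t+1)-\bar x(t)|\le\sqrt{2g(t)}$. Hence $\mathbf y(t)$ converges to some $\mathbf y^\infty\in Y^*$, and

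$$\|\mathbf y(t)-\mathbf y^\infty\|_\infty\le\sqrt{\frac{g(t)}{\sigma\pi_{\min}}}+\sum_{j\ge t}\sqrt{2g(j)}.$$

Inserting (12) proves (i), since $\sigma^{-1/2}\le CT_\sigma$.

Inserting (13) gives the bound $CT_\lambda e^{-t/(CT_\lambda)}$. We have $T_\lambda\log(2+T_\lambda)\le CT_\sigma\log\frac2{\sigma\pi_{\min}}$, so enlarging the constants in the threshold and the exponent removes the prefactor. This proves (ii).

For (iii), Lemma 3 applies in all rounds with $Q\le CL/\sqrt\sigma$. This gives (12) with $L/\sqrt\sigma$ in place of $T_\sigma$, and the rest is unchanged. ∎

### C. Proof of Theorem 2

We write $\boldsymbol\ell(\mathbf x)$ for $\boldsymbol\ell(\mathbf y^*+\mathbf x)$. The map $\mathbf J(\mathbf x)=\mathbf x+\boldsymbol\ell(\mathbf x)$ has coordinates

$$J_i(\mathbf x)=\tfrac12\log\sum_j\frac{p_{ij}}{\pi_i}e^{x_j}-\tfrac12\log\sum_k\frac{p_{ki}}{\pi_i}e^{-x_k}.$$

Its Jacobian is stochastic, as observed in [1], and it fixes constant vectors. So it is nonexpansive in $\|\cdot\|_\infty$ and preserves every cube $[a,b]^N$. Define

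$$\chi=\sup\big\{\operatorname{osc}\mathbf x/\|\boldsymbol\ell(\mathbf x)\|_\infty:\ 0<\Psi(\mathbf x)\le e-1\big\}.$$

Preservation of cubes gives $\chi\ge1$. The main task is to prove $\chi\ge1/(C\sigma)$, for which we may assume $\chi<\infty$.

**1) Step functions.** Let $\mathbf h$ take values in $I=[0,\rho]$ or $I=[-\rho,0]$, and vanish on a set of $\pi$-mass at least $1/2$. Put $\Pi=\pi\{|h_i|=\rho\}$. We claim that

$$\Psi(\mathbf h)\ge\frac\Pi{128}\min\Big\{\frac{\rho^2}\chi,\frac\rho{\sqrt\chi}\Big\}. \tag{14}$$

By (P2), it suffices to treat $\rho\le\sqrt\chi$. We may then assume $\Pi>0$ and $\Psi(\mathbf h)\le e-1$.

Put $\epsilon=1/(2\chi)$. The map $\mathbf z\mapsto(\mathbf J(\mathbf z)+\epsilon\mathbf h)/(1+\epsilon)$ is a contraction of $I^N$. Its fixed point satisfies $\boldsymbol\ell(\mathbf z)=\epsilon(\mathbf z-\mathbf h)$. Let $P_i=(r_i+c_i)/F^*$, evaluated at $\mathbf y^*+\mathbf z$. Since $\partial_i\Psi(\mathbf z)=-P_i\tanh\ell_i(\mathbf z)$, convexity gives

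$$\Psi(\mathbf h)\ge\Psi(\mathbf z)+\sum_iP_i(h_i-z_i)\tanh\big(\epsilon(h_i-z_i)\big).$$

All terms on the right are nonnegative. Hence $\Psi(\mathbf z)\le e-1$, and so $\operatorname{osc}\mathbf z\le\chi\epsilon\rho=\rho/2$.

It follows that $|h_i-z_i|\ge\rho/4$ throughout one of the sets $\{h_i=0\}$ and $\{|h_i|=\rho\}$. Call this set $U$, and note that $\pi(U)\ge\Pi$. Using $\tanh s\ge s/2$ on $[0,1]$ and the last inequality in (3),

$$\Psi(\mathbf h)\ge\frac{\rho^2}{64\chi}\Big(\Psi(\mathbf z)+\sum_{i\in U}P_i\Big)\ge\frac{\rho^2}{64\chi}\sum_{i\in U}\sum_jp_{ij}\big(\varphi(z_j-z_i)+e^{z_j-z_i}\big)\ge\frac{\rho^2\Pi}{128\chi}.$$

**2) General vectors.** Let $\mathbf x$ have one sign and vanish on a set of mass at least $1/2$, with $0<g=\Psi(\mathbf x)\le e-1$. Take $H=128\cdot10^4\sqrt\chi$. By (14) and (P1), the hypotheses of Lemma 1 hold with $q=p$. Since $S\le2$, we have $a_k\le2Hk^2$, and therefore

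$$\sum_{|x_i|\ge a_1}\pi_ix_i^2\le\sum_{k\ge1}a_{k+1}^2\Pi_k\le C\chi g.$$

For $j\ge1$, let $\rho_j=2^{-j}a_1\le H$ and $\mathbf h^j=\operatorname{sgn}(\mathbf x)\min\{(|\mathbf x|-\rho_j)_+,\rho_j\}$. By (14) and (P1),

$$\sum_{|x_i|<a_1}\pi_ix_i^2\le16\sum_j\rho_j^2\,\pi\{|x_i|\ge2\rho_j\}\le C\chi\sum_j\Psi(\mathbf h^j)\le C\chi g.$$

Given any $\mathbf x$ with $\Psi(\mathbf x)\le e-1$, subtract a median and apply these bounds to the positive and negative parts. With (P1), this gives $\operatorname{Var}\mathbf x\le C\chi\Psi(\mathbf x)$. Now (P3) yields $\chi\ge1/(C\sigma)$.

**3) Part (i).** Choose $\mathbf x$ with $0<\Psi(\mathbf x)\le e-1$ and $\|\boldsymbol\ell(\mathbf x)\|_\infty\le C\sigma\operatorname{osc}\mathbf x$, and start at $\mathbf y^*+\mathbf x$. The iteration (1) maps $x_i$ to $(1-\alpha_i)x_i+\alpha_iJ_i(\mathbf x)$, so it is nonexpansive. No step is therefore longer than the first, whose length is at most $\|\boldsymbol\ell(\mathbf x)\|_\infty$. Since $\operatorname{dist}(\mathbf y(0),Y^*)=\frac12\operatorname{osc}\mathbf x$, part (i) follows.

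**4) Part (ii).** Apply Lemma 2 to the state $\mathbf u=\mathbf y=\mathbf y(t)$, with $g=\Psi_t>0$. All derivatives on the side $\mathcal E$ vanish. So (9) and the Cauchy–Schwarz inequality give $\sum_{i\in\mathcal V}\partial_i^2/M_i\ge g/(100\tau^2)$.

With $\mathbf u$ held fixed, the step (1) multiplies $h_i$ by $1-2\alpha_i$. We have $\cosh(sh)-1\le s^2(\cosh h-1)$ for $|s|\le1$. By (5), the gap falls by at least

$$4\alpha\sum_i\omega_i(\cosh h_i-1)\ge2\alpha\sum_i\frac{\partial_i^2}{M_i}\ge\frac{\alpha g}{50\tau^2}.$$

Since $F(\mathbf y(t+1))\le E(\mathbf y(t+1),\mathbf y(t))$ and $\tau=CL/\sqrt\sigma$, part (ii) follows. ∎
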